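# A direct hardness proof for minimizing the sum of completion times under ellipsoidal uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alès, Nguyen and Poss showed that minimizing the worst-case weighted sum of completion times on one machine is $\mathcal{NP}$-hard when the processing times range over an ellipsoid given in the input. We prove their theorem by one short reduction from Partition. The instances have unit weights and an integer positive definite matrix, so the proof needs neither the hardness of two-scenario scheduling nor a perturbation argument. Changing one term of the construction shows that the problem is strongly $\mathcal{NP}$-hard.

*Keywords:* Computational complexity, robust optimization, scheduling.

## 1 Introduction

A basic task in scheduling is to sequence jobs $\mathcal J=\{1,\dots,n\}$, with processing times $p_j$ and weights $w_j$, on a single machine. A schedule is an element $\sigma$ of the set $P(n)$ of permutations of $\mathcal J$. It places job $j$ in position $\sigma(j)$ and completes it at time $C_j(\sigma,p)=\sum_{i:\,\sigma(i)\le\sigma(j)}p_i$. If $p$ is known, sorting the ratios $p_j/w_j$ minimizes $\sum_j w_jC_j$ [12]. If we know only that $p$ lies in a set $U$, the min-max approach leads to

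$$\min_{\sigma\in P(n)}\ \max_{p\in U}\ \sum_{j\in\mathcal J}w_jC_j(\sigma,p). \tag{1}$$

Two scenarios already make Problem (1) $\mathcal{NP}$-hard, even with unit weights; see Yang and Yu [13] and the earlier study of Daniels and Kouvelis [5]. Alès, Nguyen and Poss [1] considered the ellipsoid

$$U^\Omega=\left\{p\in\mathbb R^n:\ p_j=\overline p_j+\delta_j\hat p_j\ (j\in\mathcal J),\ \ \|\Sigma^{-1/2}\delta\|_2\le\Omega\right\},$$

where the positive vectors $\overline p$ and $\hat p$, the radius $\Omega>0$ and the symmetric positive definite matrix $\Sigma$ belong to the input. They write $1||U_p^\Omega|\sum_j w_jC_j$ for this case of (1), and their Theorem 2.1 states that it is $\mathcal{NP}$-hard.

Their argument has three stages. It takes the two-scenario hardness theorem from [13]. It then represents the segment between the two scenarios as a degenerate ellipsoid of rank one, a device also used for other robust problems [2,4]. Finally, it refers to [3] for a perturbation that makes the matrix positive definite.

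We replace all three stages by a single reduction from Partition. For jobs with identical weights, nominal times and deviations, the problem is to minimize a quadratic form over the orderings of $1,\dots,n$. We choose a sum of squares in which one term gives positive definiteness, a second forces signs $\pm1$, and a third tests whether these signs solve Partition. The only outside facts used are the Cauchy–Schwarz inequality and the $\mathcal{NP}$-completeness of Partition [9].

The individual devices are familiar. Squaring the Partition equation is folklore. Recording a binary choice in the order of two jobs is common in scheduling reductions, for instance in those of Kasperski and Zieliński [10]. Convexifying a quadratic function by a term that is constant on the feasible set goes back at least to Hammer and Rubin [8]. Squared differences of positions form the objective of the minimum 2-sum problem, shown to be $\mathcal{NP}$-hard by George and Pothen [7]. Our theorems could also be deduced from that result by adding the identity to a graph Laplacian, but the work would then lie in their reduction. We use the 2-sum only for disjoint pairs, where its minimum is evident.

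Section 2 proves the theorem of [1], and Section 3 adapts the proof to give strong $\mathcal{NP}$-hardness.

## 2 Complexity of $1||U_p^\Omega|\sum_j w_jC_j$

All our instances satisfy

$$\Omega=1,\qquad w_j=\hat p_j=1,\qquad \overline p_j=c\qquad (j\in\mathcal J), \tag{2}$$

where the value of $c>0$ plays no role in the proofs. We describe a schedule $\sigma$ by the vector $x$ of positions counted from the end, $x_j=n+1-\sigma(j)$. These vectors are exactly the orderings of $1,\dots,n$.

The time $p_j$ contributes to $x_j$ completion times, so $\sum_jC_j(\sigma,p)=x^Tp$. Under (2), the points of $U^\Omega$ are the vectors $c\mathbf 1+\Sigma^{1/2}u$ with $\|u\|_2\le1$. By Cauchy–Schwarz, the largest value of $x^T\Sigma^{1/2}u$ is $\|\Sigma^{1/2}x\|_2$, and hence

$$\max_{p\in U^\Omega}\sum_{j\in\mathcal J}C_j(\sigma,p)=c\,\frac{n(n+1)}2+\sqrt{x^T\Sigma x}. \tag{3}$$

A schedule is therefore optimal exactly when it minimizes $x^T\Sigma x$.

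**Theorem 2.1** *The problem $1||U_p^\Omega|\sum_j w_jC_j$ is $\mathcal{NP}$-hard, even for instances that satisfy (2) and have an integer positive definite matrix $\Sigma$.*

**Proof.** Given positive integers $a_1,\dots,a_m$, Partition asks whether $\sum_i a_is_i=0$ for some $s\in\{-1,1\}^m$. Take $n=2m$ jobs, write $d_i=x_i-x_{m+i}$ for $1\le i\le m$, and let $\Sigma$ be the symmetric matrix of the quadratic form

$$x^T\Sigma x=\sum_{j=1}^n x_j^2+\sum_{i=1}^m d_i^2+\Big(\sum_{i=1}^m a_id_i\Big)^2. \tag{4}$$

This is a sum of squares of integer linear forms, so $\Sigma$ is an integer matrix, computable in polynomial time. The first sum makes it positive definite.

For every schedule, the first sum equals $1^2+\dots+n^2$. Also, each $d_i$ is a nonzero integer, because distinct jobs have distinct positions. Thus

$$x^T\Sigma x\ \ge\ K:=1^2+\dots+n^2+m,$$

with equality if and only if $d\in\{-1,1\}^m$ and $\sum_i a_id_i=0$.

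Every $s\in\{-1,1\}^m$ is the vector $d$ of some schedule: give $x_i$ and $x_{m+i}$ the values $2i-1$ and $2i$, in the order that makes $d_i=s_i$. So an optimal schedule satisfies $x^T\Sigma x=K$ if and only if the Partition instance has a solution. □

**Remark 2.2** The same reduction covers the decision version with an integer threshold, and it can keep all processing times positive. For the first point, take $c$ integer and replace $\Sigma$ by $K\Sigma$. By (3), the optimal cost is then at most $c\,n(n+1)/2+K$ exactly for the yes-instances. For the second, Cauchy–Schwarz gives $|p_j-c|\le\sqrt{\Sigma_{jj}}$ on $U^\Omega$, so it suffices to take $c=1+\max_j\Sigma_{jj}$ for the matrix in use.

## 3 Strong $\mathcal{NP}$-hardness

The last square in (4) tests one linear equation in the signs. Several squares test a system of equations, which lets us keep the coefficients small.

**Theorem 3.1** *The problem $1||U_p^\Omega|\sum_j w_jC_j$ is strongly $\mathcal{NP}$-hard, even under the restrictions of Theorem 2.1.*

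**Proof.** Let $\mathcal F$ be a family of three-element subsets of $\{1,\dots,m-1\}$. It is $\mathcal{NP}$-complete to decide whether some set meets every member of $\mathcal F$ in exactly one element. This is One-in-Three 3SAT without negated literals; see [11] and [6, Problem LO4].

Keep $n$, $d$ and $K$ as above, and replace the last term of (4) by

$$\sum_{F\in\mathcal F}\Big(d_m+\sum_{i\in F}d_i\Big)^2.$$

The matrix $\Sigma$ is again integer and positive definite, and its entries have absolute value at most $|\mathcal F|+2$. As before, an optimal schedule satisfies $x^T\Sigma x=K$ if and only if some $s\in\{-1,1\}^m$ satisfies

$$s_m+\sum_{i\in F}s_i=0\qquad(F\in\mathcal F).$$

Replacing $s$ by $-s$ if necessary, we may assume $s_m=1$. The equations then say that $\{i<m:s_i=1\}$ meets every $F\in\mathcal F$ exactly once. All numbers in the instance are polynomially bounded in $m$ and $|\mathcal F|$, both for $c=1$ and for the choices of Remark 2.2. □
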